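\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal designs for error-in-variables models\\ when the target values are missed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design theory for regression with classical measurement errors assumes that an unobservable covariate value can be reproduced exactly in every replication. We remove this assumption and let each true covariate lie anywhere within a tolerance $\delta$ of its target. For analytic models with normal errors we determine the exact asymptotic minimax risk of a design, both for shrinking tolerances and, outside a countable set of noise levels, for every fixed tolerance. With $r$ observations, the information matrix in current use is the correct one when $r^{-1/2}\ll\delta\ll r^{-1/4}$. It is one member of a decreasing sequence of matrices, and a small fixed tolerance leads to the limit of this sequence. For the Michaelis-Menten, Emax and exponential models we find the limit in closed form, in terms of the conditional variance of a Poisson variable, and we characterise the Bayesian $D$-optimal saturated designs. The existing designs are shown to be nearly optimal when the errors are small. For large errors their efficiency can be arbitrarily close to zero, and even locally $D$-optimal designs need not be saturated.
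\end{abstract}

\section{Introduction}

An approximate design tells the experimenter at which covariate values to take observations and how often. If the covariates are subject to classical measurement errors, this instruction refers to quantities that the experimenter never sees. The support points of the design are then only targets, and the values that are actually realised differ from them, and from one another, by unknown amounts.

An approximate design theory for nonlinear error-in-variables models was developed by \citet{KD15} for local criteria and by \citet{KD16} for Bayesian criteria. The latter paper points out that the support points have to be read as targets. The information matrices of both papers, however, are derived under the assumption that all runs at one target share exactly the same true covariate value. If they do not, each run brings its own nuisance parameter, and the precision that a design delivers has to be determined afresh. Errors in the setting of factor levels have been considered by \citet{Box}, \citet{Pronzato} and \citet{Donev}, who treat them as random with a known distribution or known moments.

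The corresponding estimation problem has a large literature. Information bounds for models with many nuisance parameters are studied by \citet{Lindsay}, and efficient estimators for the straight line by \citet{BR} and \citet{vdV}. For nonlinear models, \citet{Taupin} and \citet{BT} give conditions for estimation at the parametric rate, while \citet{TM} and \citet{Bonhomme} describe the efficient score through an integral equation or a projection. \citet{WL} and \citet{BJW} construct scores that are orthogonal to the nuisance parameters to a given order $k$. The latter authors show that such scores tolerate errors of order $o(r^{-1/(2k+2)})$ in the nuisance parameters, where $r$ is the sample size. To our knowledge, this literature contains neither the minimax risk of a design nor an explicit information bound for the standard dose-response models, and both are needed in order to optimise a design.

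In this paper we provide both. We assume only that each true covariate lies within a distance $\delta$ of its target, and we prove matching lower and upper bounds for the minimax risk over all estimators. These bounds identify the information matrix on which a design should be based. For the three models of \citet{KD16} we then show that the infinite-dimensional projection defining this matrix is a conditional expectation in an auxiliary Poisson experiment. This makes the design problem accessible to exact analysis.

Section 2 introduces the model and the information matrices. The minimax theorems and the resulting design criterion are given in Section 3. In Section 4 we derive the closed forms and the optimal designs for the Michaelis-Menten, Emax and exponential models, and compare them with the existing designs. Section 5 returns to the data examples of \citet{KD16}. All proofs are in the Appendix.

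\section{Approximate designs and information matrices}

Let the design space $\X\subset\mathbb{R}^q$ and the parameter space $\Theta\subset\mathbb{R}^{p+1}$ be compact and convex with non-empty interiors. The regression function $m(x,\theta)$ is real analytic in a neighbourhood of $\X\times\Theta$, and $f=\partial m/\partial\theta$. A design $\xi$ has targets $x_1,\dots,x_n\in\X$ and weights $\omega_1,\dots,\omega_n>0$. Of the $r$ runs, $r_i$ are aimed at $x_i$, where $r_i/r\to\omega_i$. We observe
\begin{equation}\label{model}
Y_{ij}=m(x_{ij},\theta)+\eta_{ij},\qquad X_{ij}=x_{ij}+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,r_i .
\end{equation}
The true covariates $x_{ij}$ are arbitrary unknown points of
\[
B_i=\{x\in\X:|x-x_i|\le\delta\},
\]
and the error vectors $(\eta_{ij},\varepsilon_{ij}^T)^T$ are independent $N(0,\Sigma)$ with $\Sigma$ known and positive definite. We require that the design identifies $\theta$ wherever the true covariates fall.
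\begin{itemize}
\item[(I)] For all $x_1'\in B_1,\dots,x_n'\in B_n$, the map $\theta\mapsto(m(x_i',\theta))_{i\le n}$ is one-to-one on $\Theta$, and the vectors $f(x_i',\theta)$ span $\mathbb{R}^{p+1}$ for every $\theta\in\Theta$.
\end{itemize}

The standardised observation $Z=\Sigma^{-1/2}(Y,X^T)^T$ of a run with true covariate $x$ has density $\phi_{\mu(x,\theta)}$. Here $\phi_\mu$ denotes the $N(\mu,\Id)$ density, and
\[
\mu(x,\theta)=\Sigma^{-1/2}\bigl(m(x,\theta),x^T\bigr)^T,\qquad e=\Sigma^{-1/2}(1,0,\dots,0)^T .
\]
For a measure $G$ on $\X$ put $p_G=\int\phi_{\mu(x,\theta)}\,dG(x)$. If $G$ is a probability measure, let $\T$ be the closed linear span in $L^2(p_G)$ of the functions $\phi_{\mu(x,\theta)}/p_G$, $x\in\X$. It contains the constants. Let $\tilde S$ be the residual of the score $S=\partial\log p_G/\partial\theta$ after projection onto $\T$, and let
\[
I(G,\theta)=\int\tilde S\tilde S^Tp_G
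\]
be the usual semiparametric information. A function $\psi$ is orthogonal to $\T$ if and only if $\int\psi\phi_{\mu(x,\theta)}=0$ for all $x\in\X$. This integral is analytic in $x$. Hence $\T$ does not change if $x$ is restricted to one of the sets $B_i$, however small $\delta>0$ may be.

Now fix $(x,\theta)$, write $\mu=\mu(x,\theta)$ and let $Z\sim\phi_\mu$. For $k=0,1,\dots$ we denote by $\lambda_k(x,\theta)$ the residual variance in the linear regression of $e^T(Z-\mu)$ on the functions
\begin{equation}\label{bhat}
\partial_x^\alpha\phi_{\mu(x,\theta)}(Z)\big/\phi_{\mu(x,\theta)}(Z),\qquad|\alpha|\le k .
\end{equation}
This is the projection used by \citet{WL}. The sequence $\lambda_k$ decreases to a limit $\lambda_\infty$, and we define the information matrices
\begin{equation}\label{Mk}
M_k(\xi,\theta)=\int_\X\lambda_k(x,\theta)f(x,\theta)f(x,\theta)^T\,d\xi(x),\qquad k=0,1,\dots,\infty .
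\end{equation}
By analyticity, $I(G,\theta)=\lambda_\infty(x,\theta)f(x,\theta)f(x,\theta)^T$ if $G$ is the point mass at $x$.

The functions \eqref{bhat} are polynomials in $Z-\mu$ whose leading terms are $\prod_l\{(Z-\mu)^T\partial_l\mu\}^{\alpha_l}$, where $\partial_l$ is the derivative in the $l$th covariate. The vectors $e,\partial_1\mu,\dots,\partial_q\mu$ are linearly independent. Therefore, for finite $k$, $\lambda_k$ is positive, and both $\lambda_k$ and the regression coefficients are continuous in $(x,\theta)$. For $q=1$ and $\Sigma=\mathrm{diag}(\sigma_\eta^2,\sigma_\varepsilon^2)$, a direct calculation gives
\[
\lambda_0=\frac1{\sigma_\eta^2},\qquad
\lambda_1=\frac1{\sigma_\eta^2+(\partial m/\partial x)^2\sigma_\varepsilon^2},\qquad
\lambda_2=\frac{\lambda_1}{1+K^2/2},
\]
where $K$ is the curvature of the curve $x\mapsto\mu(x,\theta)$. Thus $M_0$ is the classical information matrix, and $M_1$ is the matrix $M_{ML}$ of \citet{KD15,KD16}.

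\section{Minimax estimation and Bayesian $D$-optimal designs}

Let $A(\theta)$ be any continuous positive definite matrix function on $\Theta$. We measure the precision of the design $\xi$ in model \eqref{model} by
\[
R_r(\delta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{x_{ij}\in B_i}\ r\,\E\bigl[(\hat\theta-\theta)^TA(\theta)(\hat\theta-\theta)\bigr],
\]
where the infimum is over all estimators. Since the loss is convex, it is immaterial whether randomised estimators are admitted. Define
\begin{align*}
V(\delta,\Sigma)&=\sup_{\theta\in\Theta}\ \sup_{G_1,\dots,G_n}\ \tr\Bigl\{A(\theta)\Bigl(\sum_{i=1}^n\omega_iI(G_i,\theta)\Bigr)^{-1}\Bigr\},\\
V_k(\Sigma)&=\sup_{\theta\in\Theta}\ \tr\{A(\theta)M_k^{-1}(\xi,\theta)\},
\end{align*}
where $G_i$ ranges over the probability measures on $B_i$, and the trace is $+\infty$ if the matrix to be inverted is singular. Our first result concerns a fixed tolerance.

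\begin{theorem}\label{fixed}
Let $\delta>0$ and assume {\rm(I)}. Then, for every $s>1$,
\begin{gather}
V(\delta,\Sigma)\le\liminf_{r\to\infty}R_r(\delta)\le\limsup_{r\to\infty}R_r(\delta)\le V(\delta,s\Sigma),\label{sand1}\\
V_\infty(\Sigma)\le\lim_{\delta\downarrow0}V(\delta,\Sigma)\le V_\infty(s\Sigma).\label{sand2}
\end{gather}
Consequently, for all but countably many positive multiples $\Sigma$ of any given covariance matrix,
\[
\lim_{r\to\infty}R_r(\delta)=V(\delta,\Sigma)\qquad\text{and}\qquad\lim_{\delta\downarrow0}V(\delta,\Sigma)=V_\infty(\Sigma).
\]
\end{theorem}

The theorem makes no assumption about the efficient score, which is not required to be smooth, or even continuous, in $\theta$ or $G$. The next result shows how accurate the experimenter has to be in order to obtain more information than $M_\infty$.

\begin{theorem}\label{steps}
Assume {\rm(I)} for some positive tolerance, and let $k\ge0$ be an integer. If $\sqrt r\,\delta_r^{k}\to\infty$ and $\sqrt r\,\delta_r^{k+1}\to0$, then, for every $\Sigma$,
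\[
\lim_{r\to\infty}R_r(\delta_r)=V_k(\Sigma).
\]
\end{theorem}

In particular, $M_1$ gives the attainable precision if $r^{-1/2}\ll\delta_r\ll r^{-1/4}$. If $q=1$ and the regression curve has non-zero curvature at the targets, then $V_2>V_1$, so no estimator attains this precision once $\delta_r\gg r^{-1/4}$. For a tolerance that is small but does not shrink with the sample size, the relevant matrix is $M_\infty$.

As $A$ is arbitrary, $M_k^{-1}$ plays the role of the optimal asymptotic covariance matrix. For a prior $\pi$ on $\Theta$ we therefore call a design Bayesian $D$-optimal for $M_k$ if it maximises
\[
\Phi_k(\xi)=\int_\Theta\log\det M_k(\xi,\theta)\,\pi(d\theta).
\]
Locally $D$-optimal designs correspond to one-point priors. The efficiency of $\xi$ relative to $\xi'$ is $\exp\{[\Phi_k(\xi)-\Phi_k(\xi')]/(p+1)\}$.

\begin{remark}{\rm
The matrices \eqref{Mk} are linear in $\xi$, so that $\Phi_k$ is concave. If $\lambda_k$ is positive and continuous, the standard equivalence theorem applies \citep{CL}. A design $\xi$ whose information matrices are non-singular is optimal if and only if
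\begin{equation}\label{get}
\int_\Theta\lambda_k(x,\theta)f(x,\theta)^TM_k^{-1}(\xi,\theta)f(x,\theta)\,\pi(d\theta)\le p+1\qquad\text{for all }x\in\X .
\end{equation}}
\end{remark}

\section{Application to specific nonlinear models}

We now take $\X=[0,x_u]$ and $\Sigma=\mathrm{diag}(\sigma_\eta^2,\sigma_\varepsilon^2)$, and consider the Michaelis-Menten, Emax and exponential models
\[
\frac{\theta_1x}{\theta_2+x},\qquad\theta_0+\frac{\theta_1x}{\theta_2+x},\qquad\theta_0+\theta_1e^{-\theta_2x},
\]
with $\theta_1,\theta_2>0$ on $\Theta$. The exponential model with $\theta_2<0$ reduces to this case on replacing $x$ by $x_u-x$. A count of zeros shows that (I) holds if $p+1$ of the intervals $B_i$ are pairwise disjoint and, in the Michaelis-Menten model, do not contain $0$.

To each pair $(x,\theta)$ we attach an auxiliary experiment, in which a Poisson variable $N$ with mean $b$ is observed through a noisy version $D$.
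\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{|l|c|c|c|}
\hline
Model & $a$ & $b$ & $D$\\ \hline
Michaelis-Menten, Emax & $\dfrac{(\theta_2+x)^2}{\sigma_\varepsilon^2}$ & $\dfrac{\theta_1^2\theta_2^2}{\sigma_\eta^2(\theta_2+x)^2}$ & $N-N'$\\[1ex] \hline
Exponential & $\dfrac1{\theta_2^2\sigma_\varepsilon^2}$ & $\dfrac{\theta_1^2e^{-2\theta_2x}}{\sigma_\eta^2}$ & $N-\sqrt a\,W$\\[1ex] \hline
\end{tabular}
\end{center}
Here $N'$ is Poisson with mean $a$, $W$ is standard normal, and both are independent of $N$. Although the data in \eqref{model} are normal, all the information matrices can be read off from this experiment.

\begin{theorem}\label{poisson}
In each of the three models, for every finite $k$,
\[
\lambda_k(x,\theta)=\frac1{\sigma_\eta^2b}\ \min_{\deg P\le k}\E\{N-P(D)\}^2,
\]
where the minimum is over polynomials, and
\begin{equation}\label{closed}
\lambda_\infty(x,\theta)=\frac{Q(a,b)}{\sigma_\eta^2b},\qquad Q(a,b)=\E\Var(N\mid D).
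\end{equation}
The function $Q$ is positive and continuous. For all $\sigma_\eta,\sigma_\varepsilon>0$ and every design satisfying {\rm(I)} for some positive tolerance, both $\liminf_rR_r(\delta)$ and $\limsup_rR_r(\delta)$ converge to $V_\infty(\Sigma)$ as $\delta\downarrow0$.
\end{theorem}

The existing theory thus corresponds to the best linear predictor of $N$ from $D$, whose mean squared error is $ab/(a+b)$. A fixed tolerance replaces it by the best predictor of any form. In the Michaelis-Menten and Emax models, \eqref{Qformula} below and the Bessel function formula for the law of $N-N'$ give
\[
\sigma_\eta^2\lambda_\infty=1+b-\sqrt{ab}\;e^{-a-b}\sum_{j\in\mathbb{Z}}\Bigl(\frac ab\Bigr)^{j/2}\frac{\mathsf I_j(2\sqrt{ab})^2}{\mathsf I_{j-1}(2\sqrt{ab})},
\]
where $\mathsf I_j$ is the modified Bessel function of the first kind.

The representation \eqref{closed} leads to the following description of optimal designs. Its first part is not restricted to saturated designs, that is, to designs with $p+1$ support points. Put
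\[
F(x,\theta)=\frac{x(x_u-x)}{(\theta_2+x)^2}
\]
in the Michaelis-Menten and Emax models, and in the exponential model put
\[
F(x,\theta)=e^{-\theta_2x}H(x),\qquad H(x)=x(e^{\theta_2x_u}-1)-x_u(e^{\theta_2x}-1).
\]

\begin{theorem}\label{designs}
Let $\pi$ be any prior on $\Theta$.
\begin{itemize}
\item[{\rm(a)}] Every Bayesian $D$-optimal design for $M_\infty$ has $x_u$ as a support point. In the Emax and exponential models it also has $0$ as a support point.
\item[{\rm(b)}] The Bayesian $D$-optimal saturated designs for $M_\infty$ have equal weights. Their support is $\{x^*,x_u\}$ in the Michaelis-Menten model and $\{0,x^*,x_u\}$ in the other two models, where $x^*\in(0,x_u)$ maximises
\[
\int_\Theta\log\bigl\{b^{-1}Q(a,b)F(x,\theta)^2\bigr\}\,\pi(d\theta).
\]
\end{itemize}
\end{theorem}

We next compare these designs with those based on $M_1$. The following bound shows that the latter remain safe when the errors are small. Let
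\[
\kappa(\theta)=\Bigl(1+\frac{\sigma_\eta\sigma_\varepsilon}{2\theta_1\theta_2}\Bigr)^{-1}
\]
in the Michaelis-Menten and Emax models, and $\kappa(\theta)=\exp(-\theta_2^2\sigma_\varepsilon^2/4)$ in the exponential model.

\begin{theorem}\label{safe}
We have $\kappa(\theta)\lambda_1(x,\theta)\le\lambda_\infty(x,\theta)\le\lambda_1(x,\theta)$. If a design maximises $\Phi_1$ within some class of designs, then its efficiency for $M_\infty$, relative to any member of that class, is at least $\exp\int\log\kappa\,d\pi$.
\end{theorem}

When the covariate error is large compared with the scale on which the regression curve bends, the design problem changes qualitatively.

\begin{theorem}\label{fail}
\begin{itemize}
\item[{\rm(a)}] In the exponential model fix $\theta$, $\sigma_\eta$ and $\epsilon>0$. There is an $x_u$ such that, for all sufficiently large $\sigma_\varepsilon$, the locally $D$-optimal saturated design for $M_1$ has efficiency less than $\epsilon$ for $M_\infty$, relative to the optimal saturated design.
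\item[{\rm(b)}] In the Michaelis-Menten or Emax model fix $\theta_1$, $\sigma_\eta$, $\sigma_\varepsilon$ and $x_u\ge5\sigma_\varepsilon$. For all sufficiently small $\theta_2$, no saturated design is locally $D$-optimal for $M_\infty$.
\end{itemize}
\end{theorem}

\begin{remark}{\rm
The proof of part (a) shows that in the exponential model $\lambda_\infty$ is of order $\sigma_\varepsilon^{-1}\exp(-\theta_2^2\sigma_\varepsilon^2/8)$ as $\sigma_\varepsilon\to\infty$, whereas $\lambda_1$ is of order $\sigma_\varepsilon^{-2}$. The assumption of exact replication can therefore inflate the information by an exponentially large factor. All these statements are asymptotic in $r$. By Theorem \ref{steps}, the passage from $M_1$ to $M_\infty$ requires very large samples if $\delta$ is very small.}
\end{remark}

\section{Data example}

\citet{KD16} discuss two examples. The first is a biochemical reaction described by the Michaelis-Menten model on $[0,80]$, with $(\theta_1,\theta_2)\in[8,24]\times[1.75,5.25]$. The second concerns ultrasonic wave velocities, described by the exponential model on $[0,35]$ with $\theta_2\in[0.01,0.3]$. Their designs depend on the error variances only through their ratio, so we take $\sigma_\eta=\sigma_\varepsilon=\sigma$ and vary $\sigma$. Table \ref{tab} gives the minimum of $\kappa$ over the parameter space. By Theorem \ref{safe} this is a lower bound, valid for every prior, on the efficiency of their maximum likelihood designs within the class of saturated designs.

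\begin{table}[h!]
\caption{\it Guaranteed efficiencies (\%) for $M_\infty$ of the Bayesian $D$-optimal saturated designs for $M_1$.}\label{tab}
\vspace{0.3cm}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $\sigma=0.5$ & $\sigma=1$ & $\sigma=2$\\ \hline
Michaelis-Menten example & 99.1 & 96.5 & 87.5\\
Exponential example & 99.4 & 97.7 & 91.3\\ \hline
\end{tabular}
\end{table}

The optimal designs for $M_\infty$ do depend on $\sigma$. Consider the first example at the estimate $(\theta_1,\theta_2)=(16,3.5)$. As $\sigma\to0$, Theorem \ref{safe} shows that the point $x^*$ of Theorem \ref{designs} tends to its value for $M_1$, which is about $6.0$. As $\sigma\to\infty$, inequality \eqref{Qbounds} below gives $Q/(ab)\to1$ uniformly in $x$. Hence $x^*$ tends to the maximiser of $x(x_u-x)/(\theta_2+x)$, which is $\sqrt{\theta_2(\theta_2+x_u)}-\theta_2\approx13.6$.

\appendix
\section*{Appendix}
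\setcounter{section}{1}
\setcounter{equation}{0}

Matrix inequalities refer to the Loewner order, and $C$ is a constant that may change from line to line. Distances between probability measures are in the Wasserstein metric of order one.

\subsection*{Proof of Theorems~\ref{fixed} and~\ref{steps}: lower bounds}

\begin{proof}
Fix an interior point $\theta^*$ of $\Theta$. Let $G_i$ be a probability measure on $B_i$ and $\nu_i$ a vector of $p+1$ signed measures on $B_i$, each of total mass zero. Consider the submodel, indexed by $h\in\mathbb{R}^{p+1}$, in which $\theta=\theta^*+h/\sqrt r$ and the $x_{ij}$ are drawn independently from
\begin{equation}\label{sub}
G_i-r^{-1/2}h^T\nu_i .
\end{equation}
The risk in this submodel is an average of risks in model \eqref{model}.

Suppose that, for $h$ in any bounded set, \eqref{sub} is a probability measure for large $r$, and the Fisher information $\mathcal I_r(h)$ of the whole sample converges uniformly to a matrix $\mathcal I$. The van Trees inequality \citep{VT,GL} states that, under a smooth compactly supported prior density with Fisher information $\mathcal I_0$, every estimator satisfies $\E(\hat h-h)(\hat h-h)^T\ge\{\E\mathcal I_r(h)+\mathcal I_0\}^{-1}$. Dilating the prior makes $\mathcal I_0$ arbitrarily small, and so
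\begin{equation}\label{vt}
\liminf_{r\to\infty}R_r\ge\tr\{A(\theta^*)(\mathcal I+\epsilon\,\Id)^{-1}\}\qquad\text{for all }\epsilon>0 .
\end{equation}
In both constructions below, the density of one observation is at least $C^{-1}e^{-C|z|}\phi_0(z)$, and $\sqrt r$ times its gradient in $h$ is bounded by $Ce^{C|z|}\phi_0(z)$. Limits of Fisher informations can therefore be taken under the integral sign.

{\it Fixed tolerance.} Let $G_1,\dots,G_n$ be given. For finitely supported $\nu$ as above put
\[
\mathcal K(G,\nu,\theta)=\int(\partial_\theta p_G-p_\nu)(\partial_\theta p_G-p_\nu)^T/p_G .
\]
The components of $p_\nu/p_G$ belong to $\T$, so that $\mathcal K(G,\nu,\theta)\ge I(G,\theta)$. The projection of $S$ onto $\T$ has mean zero, and $\T$ is generated by the points of $B_i$. Hence this projection is an $L^2$ limit of such functions $p_\nu/p_{G_i}$, and $\nu_i$ can be chosen so that $\mathcal K(G_i,\nu_i,\theta^*)$ is arbitrarily close to $I(G_i,\theta^*)$.

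Next mix $G_i$ with a small multiple of the uniform distribution on the support of $\nu_i$. This changes $\mathcal K$ arbitrarily little and makes \eqref{sub} a probability measure for large $r$. Then \eqref{vt} holds with $\mathcal I=\sum\omega_i\mathcal K(G_i,\nu_i,\theta^*)$, and passing to the limit in these approximations gives
\[
\liminf_{r\to\infty}R_r(\delta)\ge\tr\Bigl\{A(\theta^*)\Bigl(\sum\omega_iI(G_i,\theta^*)\Bigr)^{-1}\Bigr\}.
\]
The right-hand side is the supremum, over the $\nu_i$ and $\epsilon>0$, of the continuous functions $\tr\{A(\theta^*)(\sum\omega_i\mathcal K(G_i,\nu_i,\theta^*)+\epsilon\,\Id)^{-1}\}$. It is thus lower semicontinuous in $\theta^*$, and its supremum over the interior of $\Theta$ equals its supremum over $\Theta$. This proves the first inequality in \eqref{sand1}. The first inequality in \eqref{sand2} follows by taking $G_i$ to be the point mass at $x_i$. The limit in \eqref{sand2} exists because $V$ is monotone in $\delta$.

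{\it Shrinking tolerance.} Write $\delta=\delta_r$, so that $\delta\to0$. At $(x_i,\theta^*)$, the projection of $e^T(Z-\mu)$ onto the functions \eqref{bhat} has the form $\mathcal D\phi_{\mu(x,\theta^*)}|_{x=x_i}/\phi_\mu$. Here $\mathcal D$ is a differential operator in $x$ of order at most $k$ without constant term.

Choose a finite subset $U$ of $\{u\in\X-x_i:|u|\le1\}$ on which no non-zero polynomial of degree at most $k$ vanishes. By convexity, $x_i+\delta U\subset B_i$. By rescaling, there is a signed measure $\nu_i^0$ on $x_i+\delta U$, of total variation $O(\delta^{-k})$, such that $\int P\,d\nu_i^0=\mathcal DP(x_i)$ for all polynomials $P$ of degree at most $k$. In particular its total mass is zero.

Let $G_i$ be uniform on $x_i+\delta U$ and let $\nu_i=f(x_i,\theta^*)\nu_i^0$. Since $\sqrt r\delta^k\to\infty$, \eqref{sub} is a probability measure for large $r$. Taylor's formula gives
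\[
\int\phi_{\mu(x,\theta)}(z)\,d\nu_i^0(x)=\mathcal D\phi_{\mu(x,\theta)}(z)\big|_{x=x_i}+O(\delta)\,e^{C|z|}\phi_0(z).
\]
Hence the density of one observation converges to $\phi_\mu$. Its score for $h$, multiplied by $\sqrt r$, converges to $f(x_i,\theta^*)$ times the residual that defines $\lambda_k$. Thus \eqref{vt} holds with $\mathcal I=M_k(\xi,\theta^*)$, and by continuity $\liminf R_r(\delta_r)\ge V_k(\Sigma)$.
\end{proof}

\subsection*{Proof of Theorems~\ref{fixed} and~\ref{steps}: upper bounds}

\begin{proof}
We use sample splitting and one-step corrections, as in \citet{Schick}. The correction is iterated over batches of geometrically increasing size, so that neither a rate for the initial estimator nor continuity of the scores is needed. Let $V^*=V(\delta,s\Sigma)$ for Theorem \ref{fixed} and $V^*=V_k(\Sigma)$ for Theorem \ref{steps}. We may assume $V^*<\infty$.

{\it Step 1: estimating functions.} Let $\theta'\in\Theta$ and let $G_i'$ be a probability measure on $B_i$. For Theorem \ref{steps}, $G_i'$ is always the point mass at $x_i$. We construct an $\mathbb{R}^{p+1}$-valued function $\psi_i$ and a symmetric matrix $J_i$ such that, with $g_i(z)=\int\psi_i\phi_z$ and $h_i(z)=\int\psi_i\psi_i^T\phi_z$,
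\begin{gather}
|\psi_i(w)|\le Ce^{\gamma|w|^2},\qquad\sup_{x\in B_i}|g_i(\mu(x,\theta'))|\le\zeta_r,\label{U1}\\
\int\partial_eg_i(\mu(x,\theta'))f(x,\theta')^T\,dG_i'(x)=J_i,\qquad\int h_i(\mu(x,\theta'))\,dG_i'(x)\le J_i .\label{U2}
\end{gather}
Here $\partial_e$ is the derivative along $e$, and $C$, $\gamma<1/4$ and $\zeta_r=o(r^{-1/2})$ do not depend on $(\theta',G_i')$.

For Theorem \ref{steps}, let $\psi_i$ be $f(x_i,\theta')$ times the residual that defines $\lambda_k(x_i,\theta')$, and let $J_i=\lambda_kff^T$ at $(x_i,\theta')$. Then $\psi_i$ is a polynomial with bounded coefficients, and \eqref{U2} is immediate. All derivatives of $x\mapsto g_i(\mu(x,\theta'))$ of order at most $k$ vanish at $x_i$, so \eqref{U1} holds with $\zeta_r=C\delta_r^{k+1}$.

For Theorem \ref{fixed}, consider the model with error covariance $s\Sigma$, in which $Z\sim N(\mu,s\,\Id)$. Let $p^s$, $\tilde S^s$ and $J_i$ be its mixture density, efficient score and information at $(G_i',\theta')$. Put
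\[
\psi_i(w)=\E\tilde S^s(w+\sqrt{s-1}\,W),\qquad W\sim N(0,\Id).
\]
Then $g_i(z)$ is the mean of $\tilde S^s$ under $N(z,s\,\Id)$. The orthogonality of $\tilde S^s$ to the nuisance space gives $\zeta_r=0$ and the identity in \eqref{U2}. The inequality in \eqref{U2} is Jensen's inequality. The norm of $\tilde S^s$ in $L^2(p^s)$ is uniformly bounded, so the Cauchy-Schwarz inequality yields
\[
|\psi_i(w)|^2\le C\int\exp\Bigl(-\frac{|y-w|^2}{s-1}+\frac{|y|^2}{2s}+C|y|\Bigr)dy\le C\exp\Bigl(\frac{|w|^2}{s+1}+C|w|\Bigr).
\]
As $s+1>2$, this proves \eqref{U1}.

In both cases \eqref{U1} implies that $g_i$, $h_i$ and their first two derivatives are uniformly bounded on bounded sets. Moreover, $J=\sum\omega_iJ_i$ satisfies $\tr\{A(\theta')J^{-1}\}\le V^*$, so that $J^{-1}$ is uniformly bounded.

{\it Step 2: splitting the sample.} Fix a small $\rho>0$. The constants $C$ below do not depend on $\rho$. Let $T=\lfloor\frac12\log_2r\rfloor$. At each target, split the runs at random into a pilot batch of size $\lfloor\rho r_i\rfloor$, batches $t=1,\dots,T$ of sizes $n_{it}=\lfloor\rho r_i2^{t-T}\rfloor$, and a last batch of size $n_{i,T+1}\ge(1-3\rho)r_i$.

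All batch sizes are at least of order $\sqrt r$. Apply the inequality of \citet{Hoeffding} for sampling without replacement to the cells of a fine finite partition of $\X$. It shows that, with probability $1-o(r^{-1})$, the empirical distribution of the true covariates in every batch is within $\rho$ of that of all runs at the same target. We condition on such a split.

{\it Step 3: the pilot estimator.} Consider the map that sends $(\theta,G_1,\dots,G_n)$ to the collection of all moments $\int\mu(x,\theta)^\alpha dG_i(x)$. For Theorem \ref{steps} we use here a fixed tolerance for which (I) holds. The map is continuous on a compact set. It is also one-to-one: the moments determine $G_i$ and the values of $m(\cdot,\theta)$ on its support, and these determine $\theta$ by (I). By compactness, there are finitely many moments and a $\tau>0$ such that agreement of these moments to within $\tau$ forces agreement of $\theta$, and of each $G_i$, to within $\rho$.

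The Hermite polynomial of index $\alpha$ in $Z$ is unbiased for $\mu^\alpha$ and has a bounded fourth moment. Hence the pilot averages estimate the chosen moments of the pilot batch to within $\tau/4$ with probability $1-o(r^{-1})$. Minimum distance estimation over a sufficiently fine finite net then gives estimates $\theta^{(0)}$ and $G_i'$ such that, with this probability,
\begin{itemize}
\item $|\theta^{(0)}-\theta|\le\rho$, and
\item $G_i'$ is within $3\rho$ of the empirical distribution of every batch at $x_i$.
\end{itemize}
For Theorem \ref{steps} we keep the point masses as $G_i'$; they have the second property once $\delta_r\le\rho$. We condition on a pilot sample with these properties.

{\it Step 4: iteration.} The convex set $\Theta_0=\{\theta'\in\Theta:|\theta'-\theta^{(0)}|\le\rho\}$ contains $\theta$. Given $\theta'=\theta^{(t-1)}\in\Theta_0$, take $\psi_i$ and $J$ from Step 1 and put
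\[
\tilde\theta^{(t)}=\theta'+J^{-1}\sum_{i=1}^n\frac{\omega_i}{n_{it}}\sum_{j\in\text{batch }t}\psi_i(Z_{ij}).
\]
For $t\le T$, obtain $\theta^{(t)}$ by projecting $\tilde\theta^{(t)}$ onto $\Theta_0$ and rounding to a finite $r^{-1}$-net of $\Theta_0$. The rounding ensures measurability. The final estimator is $\hat\theta=\tilde\theta^{(T+1)}$.

Let $d=|\theta-\theta'|\le2\rho$. Since $\mu(x,\theta)=\mu(x,\theta')+\{m(x,\theta)-m(x,\theta')\}e$, we have
\[
g_i(\mu(x,\theta))=g_i(\mu(x,\theta'))+\partial_eg_i(\mu(x,\theta'))f(x,\theta')^T(\theta-\theta')+O(d^2).
\]
Average this over the batch and use \eqref{U1}, \eqref{U2} and Step 3. Conditionally on the earlier batches, we obtain
\begin{equation}\label{onestep}
\begin{split}
|\E\tilde\theta^{(t)}-\theta|&\le C(\rho d+\zeta_r),\\
\operatorname{Cov}(\tilde\theta^{(t)})&\le J^{-1}\Bigl\{\sum_i\frac{\omega_i^2}{n_{it}}(J_i+C\rho\,\Id)\Bigr\}J^{-1}.
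\end{split}
\end{equation}
Projection onto $\Theta_0$ does not increase the distance to $\theta$. Thus, for large $r$, the mean squared errors $c_t=\E|\theta^{(t)}-\theta|^2$ satisfy
\[
c_t\le C\rho^2c_{t-1}+\frac{C\,2^{T-t}}{\rho r},\qquad t=1,\dots,T .
\]
Take $\rho$ so small that $C\rho^2\le1/8$. As $8^{-T}=O(r^{-3/2})$, it follows that $c_T\le C/(\rho r)$. Applying \eqref{onestep} with $t=T+1$ now gives
\[
r\,\E(\hat\theta-\theta)^TA(\theta)(\hat\theta-\theta)\le V^*+C\rho+C\sup_{|\theta'-\theta''|\le2\rho}\|A(\theta')-A(\theta'')\|+o(1),
\]
uniformly in $\theta$ and the $x_{ij}$. The events excluded in Steps 2 and 3 have probability $o(r^{-1})$, and the conditional second moment of $\hat\theta$ is bounded on them. They therefore contribute $o(1)$. Letting $r\to\infty$ and then $\rho\to0$ proves $\limsup R_r\le V^*$. This completes the proofs of \eqref{sand1} and of Theorem \ref{steps}.

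{\it Step 5: the limit $\delta\downarrow0$.} Assume $V_\infty(s\Sigma)<\infty$. Take $\psi_i$ and $J_i$ as constructed for Theorem \ref{fixed}, with $\theta'=\theta$ and $G_i'$ the point mass at $x_i$. Then $\sum\omega_iJ_i$ is the matrix $M_\infty(\xi,\theta)$ for the covariance $s\Sigma$. For any $G$ on $B_i$, the components of $\psi_i$ are orthogonal to $\T$ in $L^2(p_G)$. Expanding $\int(\tilde S-\psi_i)(\tilde S-\psi_i)^Tp_G\ge0$ and using \eqref{U2}, we get
\[
I(G,\theta)\ge\int(\psi_iS^T+S\psi_i^T-\psi_i\psi_i^T)\,p_G\ge J_i-C\delta\,\Id ,
\]
uniformly in $G$ and $\theta$. This proves the second inequality in \eqref{sand2}.

Finally, \eqref{sand1} and \eqref{sand2} show that $s\mapsto V(\delta,s\Sigma)$ and $s\mapsto V_\infty(s\Sigma)$ are non-decreasing on $(0,\infty)$. They have at most countably many discontinuities, which gives the last assertion of Theorem \ref{fixed}.
\end{proof}

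\subsection*{A lemma on the auxiliary experiment}

\begin{lemma}\label{mono}
For both choices of $D$, the function $Q(a,b)$ is positive, continuous and non-decreasing in each argument, and $Q(a,b)/b$ is non-increasing in $b$. If $D=N-N'$, then in addition $Q(a,b)=Q(b,a)\le ab$, and $Q(a,b)/b\to1-e^{-a}$ as $b\to0$, locally uniformly in $a>0$.
\end{lemma}

\begin{proof}
We have $Q>0$ because $N$ is not a function of $D$. Increasing $a$ adds independent noise to $D$, which cannot decrease $Q$. Increasing $b$ adds an independent Poisson variable $N''$ to both $N$ and $D$, and
\[
\E\Var(N+N''\mid D+N'')\ge\E\Var(N+N''\mid D,N'')=Q(a,b).
\]

Let $P_j=\Pr(N=j)$. Let $p_0$ be the density of $D-N$ and $p_D$ that of $D$, with respect to counting or Lebesgue measure. Put $\ell(d)=p_D(d-1)/p_D(d)$. From $jP_j=bP_{j-1}$ we get $\E(N\mid D=d)=b\,\ell(d)$, and hence
\begin{equation}\label{Qformula}
\frac Qb=1-b\,\chi,\qquad\chi=\Var\ell(D)=\int\frac{p_D(d-1)^2}{p_D(d)}-1 .
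\end{equation}
We claim that
\begin{equation}\label{efron}
0\le b\{\ell(d+1)-\ell(d)\}\le1,
\end{equation}
which is an instance of the monotonicity property of \citet{Efron}. The law of $N$ given $D=d$ is proportional to $P_jp_0(d-j)$. Since $p_0$ is log-concave, the law of $N$ given $D=d+1$ is larger in the likelihood ratio order. The law of $N-1$ given $D=d+1$ is proportional to $P_{j+1}p_0(d-j)$, and it is smaller in that order because $P_{j+1}/P_j$ decreases. Comparing means gives \eqref{efron}.

In particular, $\ell$ grows at most linearly, locally uniformly in $(a,b)$. As $D$ has exponential moments, $Q$ is continuous and \eqref{Qformula} may be differentiated under the integral sign. Put $\Delta=\ell(D+1)-\ell(D)$. Since $\E\ell(D)=1$ and $\E\ell(D+1)=\E\ell(D)^2$, we have $\chi=\E\Delta$. Using $\partial_bp_D(d)=p_D(d-1)-p_D(d)$, we obtain
\begin{align*}
\partial_b\chi&=\int\Bigl[2\ell(d)\{p_D(d-2)-p_D(d-1)\}-\ell(d)^2\{p_D(d-1)-p_D(d)\}\Bigr]\\
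&=2\E\ell(D+1)\ell(D)-\E\ell(D)^2-\E\ell(D+1)^2=-\E\Delta^2 .
\end{align*}
Therefore $\partial_b(Q/b)=-\E\{\Delta(1-b\Delta)\}\le0$ by \eqref{efron}.

Now let $D=N-N'$. Then $\Var(N\mid D)=\Var(N'\mid D)$, which gives the symmetry. The predictor $\max(D,0)$ has error $\min(N,N')$. Hence $Q\le\E NN'=ab$, and also $Q\le b(1-e^{-a})+O(b^2)$ as $b\to0$. On the other hand,
\[
Q\ge\sum_{j\ge1}\Pr(N=1,N'=j)\{1-b\,\ell(1-j)\}^2,
\]
and $b\,\ell(d)\to0$ for each $d\le0$. Fatou's lemma gives $\liminf Q/b\ge1-e^{-a}$. The convergence is locally uniform because $Q$ is monotone in $a$ and the limit is continuous.
\end{proof}

\subsection*{Proof of Theorem~\ref{poisson}}

\begin{proof}
We use the classical isometry between Gaussian and Poisson $L^2$ spaces, which matches Hermite and Charlier polynomials. If $W$ is standard normal and $N$ is Poisson with mean $v^2$, the families
\[
L_z(W)=e^{zW-z^2/2}\qquad\text{and}\qquad L_z^v(N)=(1+z/v)^Ne^{-vz},\qquad z\in\mathbb{R},
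\]
have the same inner products, namely $\E L_zL_{z'}=\E L_z^vL_{z'}^v=e^{zz'}$. Thus $L_z\mapsto L_z^v$ extends to a linear isometry. Both families are smooth in $z$ as $L^2$-valued maps, so the isometry commutes with differentiation. In particular it sends $W$ to $(N-v^2)/v$.

Fix $(x,\theta)$ and put $u=\sqrt a$ and $v=\sqrt b$. In the Michaelis-Menten and Emax models let
\[
W_1=(X-x)/\sigma_\varepsilon,\qquad W_2=-\{Y-m(x,\theta)\}/\sigma_\eta .
\]
Parametrise the true covariate $x'$ by $\theta_2+x'=(\theta_2+x)e^t$. The mean of $(W_1,W_2)$ is then
\begin{equation}\label{hyp}
(z_1,z_2)=\bigl(u(e^t-1),\,v(e^{-t}-1)\bigr).
\end{equation}
The functions \eqref{bhat} span the same space as the derivatives of order at most $k$, at $t=0$, of the likelihood ratio $L_{z_1}(W_1)L_{z_2}(W_2)$. Applying the isometry in both coordinates, we map this likelihood ratio to
\[
L_{z_1}^u(N')L_{z_2}^v(N)=c(t)\,e^{t(N'-N)}=c(t)\,e^{-tD},
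\]
where $c(t)>0$ is smooth and non-random.

In the exponential model let $W_2=\{Y-m(x,\theta)\}/\sigma_\eta$ instead, and put $x'=x+t/\theta_2$. The mean of $(W_1,W_2)$ is
\begin{equation}\label{expo}
(z_1,z_2)=\bigl(ut,\,v(e^{-t}-1)\bigr).
\end{equation}
Applying the isometry in the second coordinate only, we again obtain $c(t)e^{-tD}$, now with $D=N-uW_1$.

In both cases the derivatives of order at most $k$ at $t=0$ span exactly the polynomials in $D$ of degree at most $k$. The variable $e^T(Z-\mu)=\pm W_2/\sigma_\eta$ is mapped to $\pm(N-b)/(\sigma_\eta\sqrt b)$. This proves the formula for $\lambda_k$. As $D$ has a finite moment generating function, the polynomials are dense in the $L^2$ space of its law, and \eqref{closed} follows on letting $k\to\infty$.

By Lemma \ref{mono}, $\lambda_\infty$ is positive and continuous in $(x,\theta,\sigma_\eta,\sigma_\varepsilon)$. Hence $V_\infty(s\Sigma)$ is continuous in $s$. By Theorem \ref{fixed}, the two iterated limits lie between $V_\infty(\Sigma)$ and $V_\infty(s^2\Sigma)$ for all $s>1$, which proves the last assertion.
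\end{proof}

\subsection*{Proof of Theorem~\ref{designs}}

\begin{proof}
By the Cauchy-Binet formula, $\det M_\infty(\xi,\theta)$ is the sum, over all sets of $p+1$ support points, of the terms
\begin{equation}\label{cb}
\Bigl\{\prod_i\omega_i\lambda_\infty(x_i,\theta)\Bigr\}\det\bigl[(f(x_i,\theta))_i\bigr]^2 .
\end{equation}
We show that, for every $\theta$, such a term is strictly increasing in its largest point. In the Emax and exponential models we also show that it is strictly decreasing in its smallest point. As $x$ increases, $b$ decreases and $a$ does not, so $\lambda_\infty$ is non-decreasing in $x$ by Lemma \ref{mono}.

In the Emax model the squared determinant is proportional to
\[
\prod_{i<j}(x_j-x_i)^2\Big/\prod_i(\theta_2+x_i)^4 .
\]
In the Michaelis-Menten model it is proportional to the same expression with the additional point $0$. The ratio $(x-x_i)/(\theta_2+x)$ increases in $x$, which settles the case of the largest point. For the smallest point, note that $ab$ does not depend on $x$, so $\lambda_\infty/(\theta_2+x)^4$ is proportional to $Q(a,b)/a=Q(b,a)/a$. By Lemma \ref{mono} this is non-increasing in $x$, while the factors $(x_i-x)^2$ decrease strictly.

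In the exponential model the determinant, as a function of one point $x$, is a linear combination $\varphi(x)$ of $1$, $e^{-\theta_2x}$ and $xe^{-\theta_2x}$ that vanishes at the other two points. The derivatives of $\varphi(x)$ and of $e^{\theta_2x}\varphi(x)$ each have at most one zero, and by Rolle's theorem it lies between these two points. Hence $\lambda_\infty\varphi^2$ increases strictly to their right. Moreover, $\lambda_\infty\varphi^2$ is proportional to $Q(a,b)\{e^{\theta_2x}\varphi(x)\}^2$, and $Q(a,b)$ is non-increasing in $x$. So $\lambda_\infty\varphi^2$ decreases strictly to their left.

A non-singular design that omits one of the stated end-points is therefore strictly improved by moving its extreme support point there. This proves (a). For a saturated design there is only one term \eqref{cb}. It is maximised by equal weights and by the stated end-points, and it is then proportional to $\lambda_\infty(x,\theta)F(x,\theta)^2$ as a function of the remaining point $x$. This proves (b).
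\end{proof}

\subsection*{Proof of Theorem~\ref{safe}}

\begin{proof}
We keep the notation of the proof of Theorem \ref{poisson} and recall that $\sigma_\eta^2\lambda_1=a/(a+b)$. If $\psi(W_1,W_2)$ has mean zero for every value of $t$, it is orthogonal to all functions \eqref{bhat}. The Cauchy-Schwarz inequality then gives $\sigma_\eta^2\lambda_\infty\ge(\E\psi W_2)^2/\E\psi^2$, with expectations taken at $t=0$.

Under \eqref{hyp} take $\psi=(u+W_1)(v+W_2)-uv$. Then $\E\psi W_2=u$ and $\E\psi^2=1+a+b$. Together with Lemma \ref{mono} this gives
\begin{equation}\label{Qbounds}
\frac{ab}{1+a+b}\le Q(a,b)\le ab .
\end{equation}
Since $a+b\ge2\sqrt{ab}=2\theta_1\theta_2/(\sigma_\eta\sigma_\varepsilon)$, we obtain $\lambda_\infty\ge\kappa\lambda_1$.

Under \eqref{expo} put $\beta=1/u=\theta_2\sigma_\varepsilon$ and take $\psi=(v+W_2)e^{\beta W_1/2}-ve^{-\beta W_1/2}$. Then $\E\psi W_2=e^{\beta^2/8}$ and
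\[
\E\psi^2=e^{\beta^2/2}\{1+2b(1-e^{-\beta^2/2})\}\le e^{\beta^2/2}(1+b/a),
\]
so that again $\lambda_\infty\ge\kappa\lambda_1$.

Finally, if $\Phi_1(\xi)\ge\Phi_1(\xi')$, then
\[
\Phi_\infty(\xi)-(p+1)\int\log\kappa\,d\pi\ge\Phi_1(\xi)\ge\Phi_1(\xi')\ge\Phi_\infty(\xi').\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{fail}}

\begin{proof}
(a) We first show that, for fixed $b$ and $\beta=a^{-1/2}\to\infty$,
\begin{equation}\label{large}
Q(a,b)\sim\sqrt{\pi/2}\;\beta^{-1}e^{-\beta^2/8}\,\Psi(b),\qquad\Psi(b)=\sum_{j\ge0}\sqrt{P_jP_{j+1}}\le\sqrt b .
\end{equation}
With $w_j(d)=P_j(2\pi)^{-1/2}e^{-(d-\beta j)^2/2}$ we have
\[
Q=\sum_{j<l}(l-j)^2\int\frac{w_jw_l}{\sum_iw_i}.
\]
Each integrand is at most $\sqrt{w_jw_l}$, whose integral is $\sqrt{P_jP_l}\,e^{-\beta^2(l-j)^2/8}$. Hence the terms with $l-j\ge2$ contribute $O(e^{-\beta^2/2})$. For $l=j+1$, substitute $d=\beta(j+\frac12)+y/\beta$ and extract the factor $(2\pi)^{-1/2}\beta^{-1}e^{-\beta^2/8}$. The remaining integrand is bounded by, and converges to,
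\[
\bigl(e^{y/2}/P_j+e^{-y/2}/P_{j+1}\bigr)^{-1},
\]
whose integral is $\pi\sqrt{P_jP_{j+1}}$. Dominated convergence gives \eqref{large}. The convergence is locally uniform in $b$, because $Q$ is monotone in $b$ and $\Psi$ is continuous.

By Theorem 4.2 of \citet{KD16}, the optimal saturated design for $M_1$ has equal weights at $0$, $x_u$ and an interior point. This point maximises $H(x)^2b/(a+b)$. As $\sigma_\varepsilon\to\infty$ we have $a\to0$, so the point converges to the maximiser $x^\circ$ of $H$, given by
\[
e^{\theta_2x^\circ}=\frac{e^{\theta_2x_u}-1}{\theta_2x_u}.
\]
Let $x_u>1$ and compare this design with the one whose interior point is $1$. By \eqref{cb} and \eqref{large}, the cube of the relative efficiency converges to
\[
\frac{\Psi(b(x^\circ))H(x^\circ)^2}{\Psi(b(1))H(1)^2}.
\]
As $x_u\to\infty$ we have $H(x^\circ)/H(1)=O(x_u)$ and $\Psi(b(x^\circ))=O(x_ue^{-\theta_2x_u})$. The ratio therefore tends to zero.

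(b) Suppose that a saturated design is locally $D$-optimal along a sequence $\theta_2\to0$. It has the form given in Theorem \ref{designs}(b). Put
\[
\Lambda(x)=\frac{Q(a,b)}{ab}\Bigl(\frac x{\theta_2+x}\Bigr)^2,
\]
so that $x^*$ maximises $\Lambda(x)(x_u-x)^2$. By Lemma \ref{mono}, $\Lambda\le1$, and for fixed $x>0$
\[
\Lambda(x)\to\frac{1-e^{-x^2/\sigma_\varepsilon^2}}{x^2/\sigma_\varepsilon^2}\qquad\text{as }\theta_2\to0 .
\]
This limit tends to $1$ as $x\to0$. Hence the maximum of $\Lambda(x)(x_u-x)^2$ tends to $x_u^2$, which forces $x^*\to0$.

Expand $f(x,\theta)$ in the basis formed by its values at the support points. In both models the coefficients belonging to $x^*$ and $x_u$ are
\[
\frac{x(x_u-x)(\theta_2+x^*)^2}{x^*(x_u-x^*)(\theta_2+x)^2}\qquad\text{and}\qquad\frac{x(x-x^*)(\theta_2+x_u)^2}{x_u(x_u-x^*)(\theta_2+x)^2}.
\]
Insert this expansion in \eqref{get} and, in the Emax model, drop the non-negative term belonging to the support point $0$. We obtain
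\[
\Lambda(x)\Bigl\{\frac{(x_u-x)^2}{\Lambda(x^*)}+\frac{(x-x^*)^2}{\Lambda(x_u)}\Bigr\}\le(x_u-x^*)^2\qquad\text{for all }x\in\X .
\]
Take $x=\sigma_\varepsilon$, use $\Lambda(x^*)\le1$ and let $\theta_2\to0$. This gives
\[
(1-e^{-1})\Bigl\{\Bigl(1-\frac{\sigma_\varepsilon}{x_u}\Bigr)^2+1\Bigr\}\le1 .
\]
For $x_u\ge5\sigma_\varepsilon$ the left-hand side is at least $1.64\,(1-e^{-1})>1.03$, a contradiction.
\end{proof}

\end{document}
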